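\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SL}{S_{\rm L}}
\newcommand{\SU}{S_{\rm U}}
\newcommand{\cL}{c_{\rm L}}
\newcommand{\cU}{c_{\rm U}}
\newcommand{\zL}{z_{\rm L}}
\newcommand{\zU}{z_{\rm U}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Lopt}{\mathcal{L}^{\rm opt}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\gee}{\mathcal{G}}
\newcommand{\pop}{\mathcal{S}}
\newcommand{\kgm}{k^{\rm gm}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{proposition}{Proposition}

\title{The Value of Knowing the Network\\ When Tolling Any Number of Parallel Affine Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does a toll designer gain by knowing the network, if the users' price sensitivities are only known to lie in an interval $[\SL,\SU]$? Ferguson, Brown and Marden studied this question for scaled marginal-cost tolls on two parallel affine links and left larger networks open. We find the exact worst-case price of anarchy of the best network-aware scaled marginal-cost toll on parallel affine networks with any number of links. Populations may be heterogeneous and links may be unused. Writing $q=\SL/\SU$, the value is $4/((1+\sqrt q)(3-\sqrt q))$ when $q\ge1/9$. When $q<1/9$ it is strictly larger, and it is attained by three links but not by two. For the same networks and tolls, we also find the optimal guarantee of a designer who knows the mean sensitivity instead of the network. Both results correct two-link formulas in the arXiv version of the earlier work. For $q\le10^{-3}$ they reverse its ranking of the two kinds of information: in the worst case, the mean is worth more than the network.
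\end{abstract}

\section{Introduction}

Travelers who choose their own routes can create more delay than a central planner would. The worst-case ratio between the two outcomes is the \emph{price of anarchy}. For affine latencies it equals $4/3$, and it is attained on two parallel links~\cite{RT,R03}. Tolls can remove the loss when the designer knows both the network and the users' sensitivities to price~\cite{CDR,FJM}. Very large tolls can approach optimality with much less knowledge~\cite{BM18}. A simpler policy is to charge the marginal-cost toll multiplied by a single factor $k$, and to choose $k$ from whatever information is at hand.

Brown and Marden~\cite{BM17} analyzed this policy on parallel affine networks, for sensitivities in $[\SL,\SU]$, assuming that every link is used in the untolled equilibrium. They showed that $\kgm=(\SL\SU)^{-1/2}$ is optimal, with guarantee
\begin{equation}\label{eq:old}
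\frac43\left(1-\frac{\sqrt q}{(1+\sqrt q)^2}\right),\qquad q=\SL/\SU .
\end{equation}
Ferguson, Brown and Marden~\cite{FBM} dropped that assumption on two links. They compared designers who know the network, the mean sensitivity, both or neither, and concluded that the network is more valuable than the mean in the worst case. They left open whether their bounds hold on larger networks.\footnote{There is a journal version~\cite{FBM23}. Our statement numbers and corrections refer to the arXiv text~\cite{FBM}; we have not checked whether the statements concerned were revised in~\cite{FBM23}.}

Related work treats larger networks under other restrictions. The analysis of scaled marginal-cost tolls in~\cite{FBM22} keeps the assumption that all links are used. Network-agnostic tolls are analyzed in~\cite{BM20}, on parallel networks when no user is overcharged and on general networks when users are homogeneous; see also~\cite{MP}. Chen and Kempe~\cite{CK} bound the price of anarchy on parallel links for a given distribution of altruism, which corresponds here to $k\le1/\SU$. Kleer and Sch\"afer~\cite{KS} give tight distribution-dependent bounds on series-parallel networks, measured against the unperturbed equilibrium. These results do not determine what can be guaranteed by fitting $k$ to an arbitrary parallel network.

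Our main result, Theorem~\ref{thm:net}, determines that guarantee for affine latencies. Two links are the worst case exactly when $\SU\le9\SL$, and three links always suffice. The main difficulty is that the set of used links varies with the population, so the reduction to homogeneous populations in~\cite{BM17} no longer applies. We replace it with a dichotomy: either a homogeneous population is worst, or the loss is at most the two-link value.

Theorem~\ref{thm:mean} solves the mean-aware problem on the same class, where two links are always worst. Theorem~\ref{thm:rank} then shows that the ranking of~\cite{FBM} is reversed on parallel networks when $q\le10^{-3}$.

\section{Model and Performance Metrics}

\subsection{Routing Game}

A network $G$ has finitely many parallel links, with latencies $\ell_i(f_i)=a_if_i+b_i$ and $a_i,b_i\ge0$. A \emph{flow} is a vector $f\ge0$ with $\sum_if_i=1$. Its total latency is
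\[
\Lat(f)=\sum_i(a_if_i^2+b_if_i).
\]
We write $\Lopt$ for the minimum, which we assume is positive. Let $\gee$ be the class of all such networks, and $\gee_2$ the class of those with two links.

A population is a measurable map $s:[0,1]\to[\SL,\SU]$, where $0<\SL<\SU$. The set of populations is $\pop$, and those with mean $\bar s$ form $\pop(\bar s)$. Given tolls $\tau_i$, user $u$ incurs cost $\ell_i(f_i)+s(u)\tau_i(f_i)$ on link $i$. In a \emph{Nash flow} each user takes a cheapest link; we ignore null sets of users. Nash flows exist~\cite{MC}.

\subsection{Taxation Mechanisms \& Performance Metrics}

As in \cite[Section~III]{FBM}, the designer picks one factor $k\ge0$ and charges $\tau_i(f_i)=ka_if_i$. User $u$ then sees the cost $c(u)a_if_i+b_i$, where $c(u)=1+ks(u)$. Put
\[
\cL=1+k\SL,\quad \cU=1+k\SU,\quad \bar c=1+k\bar s,\quad \zL=1/\cL,\quad \zU=1/\cU .
\]
The optimal flows are the Nash flows for $c\equiv2$. Let $\poa(G,\pop,k)$ be the supremum of $\Lat(f)/\Lopt$ over populations in $\pop$ and their Nash flows. Replacing $G$ by a class means taking the supremum over that class too.

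Links with equal $b_i$ have equal $a_if_i$ in every Nash or optimal flow, so they can be merged into one affine link. A link whose $b_i$ exceeds the latency of a constant link is never used. We may therefore assume that
\[
b_1<\dots<b_n,\qquad a_1,\dots,a_{n-1}>0 .
\]
Every Nash flow then has support $\{1,\dots,m\}$ for some $m$.

\subsection{Optimal Tolling \& Our Contributions}

We study two designers.

\noindent\textbf{\emph{Network-agnostic \& mean-aware:}} The factor may depend on $\bar s$ but not on $G$. The best guarantee is
\[
\poa^*(\gee,\pop(\bar s))=\inf_{k\ge0}\poa(\gee,\pop(\bar s),k).
\]

\noindent\textbf{\emph{Network-aware \& mean-agnostic:}} The factor may depend on $G$ but not on the population. We seek the largest value, over $G\in\gee$, of
\[
\poa^*(G,\pop)=\inf_{k\ge0}\poa(G,\pop,k).
\]
Table~\ref{tab} gives sample values. We explain each difference from~\cite{FBM} after the corresponding theorem.

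\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
& Two links, \cite{FBM} & Two links, exact & Any number of links\\
\hline
Mean-aware, $\SU=10$, $\bar s=5.5$ & $1.077$ & $1.084$ & $1.084$\\
Network-aware, $\SU=9$ & $13/12$ & $9/8$ & $9/8$\\
Network-aware, $\SU=100$ & $1.223$ & $1.254$ & $1.262$\\
\hline
\end{tabular}
\caption{Optimal worst-case guarantees on parallel affine networks, for $\SL=1$. Decimals are rounded.}
\label{tab}
\end{table}

\section{Main Results}

For each designer we state the guarantee first. Supporting lemmas and a proposition on the scaling factor follow, and then the proof of the theorem.

\subsection{Network-agnostic, mean-aware}

\begin{theorem}\label{thm:mean}
Let $\SL<\bar s<\SU$ and $R=(\SU-\bar s)/(\SU-\SL)$. The equation
\begin{equation}\label{eq:kmean}
1+\frac{R(1-k\SL)^2}{(1+k\SL)\bigl(4-R(1+k\SL)\bigr)}=\rho\bigl(1+(1-\rho)k\SU\bigr),
\qquad \rho=\max\Bigl\{R,\frac{1+k\SU}{2k\SU}\Bigr\},
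\end{equation}
has a unique solution $k\in[1/\SU,1/\SL]$. This factor is optimal for both $\gee$ and $\gee_2$. The common value of the two sides equals $\poa^*(\gee,\pop(\bar s))=\poa^*(\gee_2,\pop(\bar s))$.
\end{theorem}

The proof of Theorem~2 in~\cite{FBM} balances two networks that both carry flow $R$ on their first link, which gives the entry $1.077$ in Table~\ref{tab}. The worst overcharged network carries flow $\rho$, which can exceed $R$.

We first sort the users by sensitivity, a standard step~\cite{CDR,BM17}. We then bound any Nash flow by a weighted sum of two-link instances, and optimize over those consistent with the mean.

\begin{lemma}\label{lem:sort}
Let $f$ be a Nash flow with support $\{1,\dots,m\}$, and put $A_i=a_if_i$. There are $\cL\le c_1\le\dots\le c_m\le\cU$ with
\[
b_{i+1}-b_i=c_i(A_i-A_{i+1})\quad(i<m),\qquad b_l-b_m\ge c_mA_m\quad(l>m).
\]
Users on links $1,\dots,i$ have $c(u)\le c_i$, and all other users have $c(u)\ge c_i$.
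\end{lemma}
\begin{proof}
For $i<m$, link $i+1$ is used and $b_{i+1}>b_i$, so $A_i>A_{i+1}$. Define $c_i$ by the stated equality. Users of link $i$ have $c(u)\le c_i$, and users of link $i+1$ have $c(u)\ge c_i$. Let $c_m$ be the essential supremum of $c$ on link $m$. The ordering follows because all $m$ links have users. The inequality for $l>m$ is a limit of the Nash conditions on link $m$.
\end{proof}

For $0<r\le1$ and $c\ge1$, let $P(r,c)$ be the ratio $\Lat(f)/\Lopt$ for the flow $f=(r,1-r)$ on the network $\ell_1(f_1)=f_1/r$, $\ell_2=c$. Explicitly,
\begin{equation}\label{eq:P}
P(r,c)=\frac{r+c(1-r)}{\min_{0\le t\le1}\{t^2/r+c(1-t)\}}
=\begin{cases}
1+\dfrac{r(2-c)^2}{c(4-rc)},& rc\le2,\\[2mm]
r\bigl(r+c(1-r)\bigr),& rc\ge2.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:pigou}
In Lemma~\ref{lem:sort}, put $r_i=f_1+\dots+f_i$. Then $\Lat(f)/\Lopt\le\max_{i\le m}P(r_i,c_i)$.
\end{lemma}
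\begin{proof}
Let $\nu_i=A_i-A_{i+1}$ for $i<m$, and $\nu_m=A_m$. For $l\le m$ we have $A_l=\sum_{i\ge l}\nu_i$ and $b_l=b_1+\sum_{i<l}c_i\nu_i$. For $l>m$ we have $b_l\ge b_1+\sum_{i\le m}c_i\nu_i$. Hence
\[
\Lat(f)=b_1+\sum_{i\le m}\nu_i\bigl(r_i+c_i(1-r_i)\bigr).
\]
Let $g$ be any flow, with partial sums $t_i$. By the Cauchy--Schwarz inequality,
\[
\sum_{l\le m}a_lg_l^2=\sum_{i\le m}\nu_i\sum_{l\le i}\frac{g_l^2}{f_l}\ge\sum_{i\le m}\nu_i\frac{t_i^2}{r_i}.
\]
Thus $\Lat(g)\ge b_1+\sum_{i\le m}\nu_i\bigl(t_i^2/r_i+c_i(1-t_i)\bigr)$. Compare the two sums term by term, using $P\ge1$ for the term $b_1$.
\end{proof}

\begin{proposition}\label{prop:mean}
For $1/\SU\le k\le1/\SL$,
\[
\poa(\gee,\pop(\bar s),k)=\poa(\gee_2,\pop(\bar s),k)=\max\{P(R,\cL),P(\rho,\cU)\}.
\]
\end{proposition}
\begin{proof}
Give mass $R$ sensitivity $\SL$ and the rest sensitivity $\SU$. This population has mean $\bar s$. For every $k\ge0$, the flows that define $P(R,\cL)$ and $P(r,\cU)$, $r\ge R$, are Nash flows for it. This proves the lower bound.

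For the upper bound, note that $\cL\le2\le\cU$. By Lemma~\ref{lem:sort}, each pair $(r,c)=(r_i,c_i)$ satisfies
\begin{equation}\label{eq:region}
r\cL+(1-r)c\le\bar c\le rc+(1-r)\cU .
\end{equation}

Suppose that $c\le2$. Then
\begin{equation}\label{eq:under}
1-\frac1{P(r,c)}=\frac{(2-c)^2}{4\bigl(1+c(1-r)/r\bigr)}=\frac{\bigl(r(2-c)\bigr)^2}{4\bigl(r^2+cr(1-r)\bigr)} .
\end{equation}
If $r\le R$, the middle expression gives $P(r,c)\le P(R,\cL)$. If $r>R$, then \eqref{eq:region} gives $r(\cU-c)\le R(\cU-\cL)$, and so $r(2-c)\le R(2-\cL)$. The last denominator in \eqref{eq:under} is nondecreasing in both $r\le1$ and $c\le2$. Again $P(r,c)\le P(R,\cL)$.

Suppose that $c\ge2$. Here $P$ is nondecreasing in $c$. It is nondecreasing in $r$ up to $r=c/(2c-2)\ge2/c$, and nonincreasing afterwards. So $r\ge R$ implies $P(r,c)\le P(\rho,\cU)$.

If $r<R$, then \eqref{eq:region} gives $c\le c^+(r):=(\bar c-r\cL)/(1-r)$. The function $c^+$ increases to $c^+(R)=\cU$. We claim that $P(t,c^+(t))$ is nondecreasing on $[r,R]$. On the first branch of \eqref{eq:P}, this follows from monotonicity in both arguments. On the second, it equals $t(\bar c-t(\cL-1))$, whose derivative is at least $2-\cL\ge0$. Hence $P(r,c)\le P(R,\cU)\le P(\rho,\cU)$, and Lemma~\ref{lem:pigou} finishes the proof.
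\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The two sides of \eqref{eq:kmean} are $P(R,\cL)$ and $P(\rho,\cU)=\max_{r\ge R}P(r,\cU)$. Both are continuous on $[1/\SU,1/\SL]$. The first decreases strictly to $1$, and the second is nondecreasing from $1$. They therefore meet exactly once, at a minimizer of their maximum.

The lower bounds in Proposition~\ref{prop:mean} hold for all $k$. For $k<1/\SU$, the first is at least its value at $1/\SU$. For $k>1/\SL$, the second is at least its value at $1/\SL$. So no factor outside the interval does better.
\end{proof}

\subsection{Network-aware, mean-agnostic}

For $1/\SU\le k\le1/\SL$, measure the undercharging and overcharging of the extreme users by
\[
x=\zL-\frac12=\frac{1-k\SL}{2(1+k\SL)},\qquad y=\frac12-\zU=\frac{k\SU-1}{2(1+k\SU)} .
\]
Both lie in $[0,1/2)$. We have $x\ge y$ exactly when $k\le\kgm$, with equality at $\kgm$. Define
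\[
W(k)=\frac1x+\frac{y^2}{x^2}+\frac1{4y^2}-1,\qquad
V=1+\max_{1/\SU<k\le\kgm}\frac1{W(k)},\qquad
V_2=\frac4{(1+\sqrt q)(3-\sqrt q)} .
\]
The maximum exists because $W\to\infty$ as $k\downarrow1/\SU$, and it depends only on $q$.

\begin{theorem}\label{thm:net}
For network-aware scaled marginal-cost tolls on parallel affine networks,
\[
\max_{G\in\gee}\poa^*(G,\pop)=V,\qquad \max_{G\in\gee_2}\poa^*(G,\pop)=V_2 .
\]
The first maximum is attained with at most three links. If $q\ge1/9$ then $V=V_2$, and if $q<1/9$ then $V>V_2$.
\end{theorem}

Theorem~3 of~\cite{FBM} gives \eqref{eq:old} as the two-link value. That formula fails without the assumption that all links are used. Take $\SL=1$, $\SU=9$, $\ell_1(f_1)=f_1$ and $\ell_2=4/3$, so that $\Lopt=8/9$. If $k\le1/3$, the population $s\equiv1$ gives $f_1=1$. If $k\ge1/3$, the population $s\equiv9$ gives $f_1\le1/3$. In both cases $\Lat\ge1$, so the ratio is at least $9/8$, whereas \eqref{eq:old} equals $13/12$.

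The proof has three parts. We express latency as a quadratic form on each support, following the parametrization by indifferent users in~\cite{BM17}. We then treat homogeneous populations across changes of support. Finally we bound what heterogeneity can add.

For $v\in\mathbb R^n$, let $f(v)$ be the flow minimizing $\sum_i(a_if_i^2/2+v_if_i)$. It is unique and continuous in $v$, because at most one $a_i$ vanishes. It is characterized by the condition that every used link minimizes $a_if_i+v_i$. Let
\[
Z=\Bigl\{v:\ v_i=\sum_{l<i}z_l(b_{l+1}-b_l),\quad \zL\ge z_1\ge\dots\ge z_{n-1}\ge\zU\Bigr\}.
\]
For $v\in Z$, the support of $f(v)$ is an initial segment. Every Nash flow equals $f(v)$ for some $v\in Z$: take $z_l=1/c_{\min\{l,m\}}$ in Lemma~\ref{lem:sort}.

Fix $m$. Let $\pi$ be the probability vector on $\{1,\dots,m\}$ for which $a_i\pi_i$ is a constant, called $a_0$. Thus $\pi_i$ is proportional to $1/a_i$ if $a_m>0$, while $\pi_m=1$ and $a_0=0$ if $a_m=0$. Put
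\[
\av v=\sum_{i\le m}\pi_iv_i,\qquad
K(v,v')=\sum_{i\le m,\ a_i>0}\frac{(v_i-\av v)(v'_i-\av{v'})}{a_i}.
\]
Let $h(v)$ be the unique real vector supported on $\{1,\dots,m\}$, with sum $1$, for which $a_ih_i+v_i$ is constant on that set. Its entries may be negative. We regard $\Lat$ as a convex function on all of $\mathbb R^n$.

\begin{lemma}\label{lem:quad}
For $h=h(v)$, we have $a_ih_i+v_i=a_0+\av v$ for $i\le m$, and
\begin{gather}
\sum_ih_iv'_i=\av{v'}-K(v,v'),\qquad \sum_ia_ih_i^2=a_0+K(v,v),\label{eq:lin}\\
\Lat(h)=L_0+K(v-b/2,\,v-b/2),\qquad L_0:=a_0+\av b-K(b,b)/4.\label{eq:quad}
\end{gather}
Moreover, $K(v,v)>0$ unless $v$ is constant on $\{1,\dots,m\}$, and $K(v,v')\ge0$ if $v$ and $v'$ are nondecreasing.
\end{lemma}
\begin{proof}
Averaging $a_ih_i+v_i$ against $\pi$ identifies the constant. Substitute $h_i=(a_0+\av v-v_i)/a_i$ into $\sum_ih_i(v'_i-\av{v'})$; a link with $a_i=0$ contributes nothing. This gives the first identity in \eqref{eq:lin}. The second identity and \eqref{eq:quad} follow by taking $v'=v$ and $v'=b$. Positivity of $K(v,v)$ is immediate. The last claim is Chebyshev's sum inequality if $a_m>0$, and holds term by term if $a_m=0$.
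\end{proof}

For $z>0$, let $H(z)=\Lat(f(zb))$. This is the Nash latency of a homogeneous population with $c\equiv1/z$, and $H(1/2)=\Lopt$. The piecewise structure of affine equilibria under a varying parameter is well known; see, for example,~\cite{CDS}. We need the following explicit form. Define
\[
H_w(z)=w-\tfrac14+\bigl(\min\{z,w\}-\tfrac12\bigr)^2,
\]
which is the function $H$ of the network $\ell_1(f_1)=w^2f_1$, $\ell_2=w$.

\begin{lemma}\label{lem:hom}
Let $K_m$ be the value of $K(b,b)$ on the first $m$ links. For $i\ge2$, put $\kappa_i=K_i-K_{i-1}$ and $1/w_i=\sum_{l<i}(b_i-b_l)/a_l$. Then $\kappa_i\ge0$, and for some constant $C\ge0$,
\begin{equation}\label{eq:mix}
H=C+\sum_{i\ge2}\kappa_iH_{w_i}.
\end{equation}
In particular, $H$ is nonincreasing on $(0,1/2]$ and nondecreasing on $[1/2,\infty)$. If $x,y>0$, then
\begin{equation}\label{eq:dual}
\frac{x+y^2}{x^2}\bigl(H(\zL)-H(\tfrac12)\bigr)+\Bigl(\frac1{4y^2}-1\Bigr)\bigl(H(\zU)-H(\tfrac12)\bigr)\le H(\tfrac12).
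\end{equation}
\end{lemma}
\begin{proof}
We have $K_1=0$ and $K_{i-1}=\min_t\sum_{l<i}(b_l-t)^2/a_l\le K_i$. By the equilibrium conditions, link $i\ge2$ is used in $f(zb)$ exactly when $z<w_i$.

Write $H=Q+B$, where $Q=\sum_ia_if_i^2$ and $B=\sum_ib_if_i$. Both are continuous in $z$. On an interval where $m$ links are used, \eqref{eq:lin} gives $Q'=2zK_m$ and $B'=-K_m$. Since $B=b_1$ for large $z$, integration yields
\[
Q(z)=Q(0^+)+\sum_i\kappa_i\min\{z,w_i\}^2,\qquad B(z)=b_1+\sum_i\kappa_i(w_i-z)_+ .
\]
This is \eqref{eq:mix}, with $C=b_1+Q(0^+)$.

Inequality \eqref{eq:dual} is linear in $H$ and holds for nonnegative constants, so it suffices to check it for $H_w$. If $w\le\zU$, its left side is zero. If $w=1/2-t$ with $0\le t\le y$, the right side minus the left side is
\[
\bigl(\tfrac12-t\bigr)^2-\Bigl(\frac1{4y^2}-1\Bigr)(y^2-t^2)=\Bigl(y-\frac t{2y}\Bigr)^2\ge0 .
\]
If $w\ge1/2$, put $t=\min\{w-1/2,x\}$. The left side is
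\[
\frac{t^2}x+\frac{y^2t^2}{x^2}+\frac14-y^2\le t+\frac14\le w-\frac14=H_w(\tfrac12).\qedhere
\]
\end{proof}

The next lemma is the dichotomy announced in the introduction.

\begin{lemma}\label{lem:het}
For $1/\SU\le k\le1/\SL$, every Nash flow $f$ of every population in $\pop$ satisfies
\[
\Lat(f)\le\max\{H(\zL),\ H(\zU),\ V_2\Lopt\}.
\]
\end{lemma}
\begin{proof}
Let $v$ maximize $\Lat(f(v))$ on the compact set $Z$. Put $f=f(v)$, with support $\{1,\dots,m\}$. We assume that $\Lat(f)>\max\{H(\zL),H(\zU)\}$ and prove that $\Lat(f)\le V_2\Lopt$.

Raising $v_i$ on unused links does not change $f$. So we may take $z_l=z_{m-1}$ for $l\ge m$, with the convention $z_0=\zL$. The $z_l$ cannot all be equal, by the monotonicity in Lemma~\ref{lem:hom}. Hence there is $j$, with $2\le j<m$, such that $z_{j-1}>z_j=\dots=z_{n-1}$. Put
\[
\phi_i=\min\{b_i,b_j\},\qquad \chi_i=(b_i-b_j)_+,\qquad d=v-b/2,\qquad \mu=2a_0+\av b .
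\]

\emph{Step 1: unused links are expensive.}
For small $t>0$ we have $v+t\chi\in Z$. The used links remain used. The unused links remain unused, since $\chi_i\ge\av\chi$ for $i>m$. By maximality and \eqref{eq:quad}, $2tK(d,\chi)+t^2K(\chi,\chi)\le0$, and so
\begin{equation}\label{eq:first}
K(d,\chi)<0 .
\end{equation}
Thus $d$ is not nondecreasing. This forces $z_j<1/2$, so $y>0$ and $d$ is decreasing from index $j$ on.

If $m<n$, then $a_m>0$ and $K(d,\chi)=\sum_{j<i\le m}(d_i-\av d)\chi_i/a_i$. Some term is negative, so $d_i<\av d$ for all $i>m$. An unused link also has $v_i\ge a_0+\av v$. Therefore
\begin{equation}\label{eq:expensive}
b_i=2(v_i-d_i)>\mu\qquad(i>m).
\end{equation}
The gradient of $\Lat$ at $h(b/2)$ equals $\mu$ on the first $m$ links and $b_i$ on the others. Convexity now gives, also when $m=n$,
\begin{equation}\label{eq:L0}
\Lopt\ge\Lat(h(b/2))=L_0 .
\end{equation}

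\emph{Step 2: only the two extreme values of $z_l$ occur.}
We claim that
\begin{equation}\label{eq:compare}
\Lat(f(v'))\ge\Lat(h(v'))\qquad\text{whenever } v'\in Z\text{ and }h(v')\ge0 .
\end{equation}
Write $f'=f(v')$ and $h'=h(v')$, and let $\varepsilon=\sum_{i>m}f'_i$. If $\varepsilon=0$, both are the equilibrium on the first $m$ links, so $f'=h'$. If $\varepsilon>0$, then $f'$ uses all of the first $m$ links, so $f'_i=h'_i-\varepsilon\pi_i$ for $i\le m$. Since $\sum_{i\le m}\pi_i(2a_ih'_i+b_i)=\mu$, convexity and \eqref{eq:expensive} give
\[
\Lat(f')-\Lat(h')\ge\sum_{i>m}(b_i-\mu)f'_i\ge0 .
\]
This proves the claim.

We have $h(v')\ge0$ for all $v'$ near $v$. By \eqref{eq:compare}, the point $(z_1,\dots,z_{m-1})$ is therefore a local maximizer of the strictly convex function \eqref{eq:quad} on the polytope $\zL\ge z_1\ge\dots\ge z_{m-1}\ge\zU$. It must be a vertex, so its entries lie in $\{\zL,\zU\}$. Up to additive constants,
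\[
v=\zL\phi+\zU\chi,\qquad d=x\phi-y\chi .
\]

\emph{Step 3: three constraints.}
Write $K_{\phi\phi}=K(\phi,\phi)$, and similarly $K_{\phi\chi}$ and $K_{\chi\chi}$. Define the positive numbers
\[
\beta=\av\phi,\qquad \delta=\av\chi,\qquad p=\sum_{i<j}\frac{b_j-b_i}{a_i},\qquad \sigma=\frac{K_{\chi\chi}}\delta .
\]
In the sum defining $K(\phi,v')$, we may replace the centering constant $\av\phi$ by $b_j$. Indeed, $\sum_{i\le m}(v'_i-\av{v'})/a_i=0$ if $a_m>0$, and $\av\phi=b_j$ if $a_m=0$. Hence
\begin{equation}\label{eq:Ks}
K_{\phi\chi}=p\delta,\qquad K_{\phi\phi}=\sum_{i<j}\frac{(b_j-b_i)(\beta-b_i)}{a_i}\le p\beta .
\end{equation}
Applying \eqref{eq:lin} to $\sum_if_i\chi_i\ge0$, and then using \eqref{eq:first}, we get
\begin{equation}\label{eq:two}
\zL p+\zU\sigma\le1,\qquad xp<y\sigma .
\end{equation}

For the third constraint, let $v'_i=\zU(b_i-b_1)$. The vector $v-v'$ is nondecreasing. Lemma~\ref{lem:quad}, applied with the indicator of link $m$, gives $h_m(v')\ge h_m(v)>0$. For $i<m$ we have $a_ih_i(v')>a_mh_m(v')\ge0$. So \eqref{eq:compare} applies, and $\Lat(f)>H(\zU)\ge L_0+y^2K(b,b)$. That is,
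\[
E:=\Lat(f)-L_0=x^2K_{\phi\phi}-2xyK_{\phi\chi}+y^2K_{\chi\chi}>y^2(K_{\phi\phi}+2K_{\phi\chi}+K_{\chi\chi}).
\]
This simplifies to $(x-y)K_{\phi\phi}>2yK_{\phi\chi}$. By \eqref{eq:Ks},
\begin{equation}\label{eq:three}
x>y,\qquad (x-y)\beta>2y\delta .
\end{equation}

\emph{Step 4: the bound.}
Let $e=(x+y)^2/(1+2x+2y)$. We have $(x+y)^2\ge4xy$. Since $x,y\le1/2$, we also have $x(1+2x+2y)\le2x+y$ and $y(1+2x+2y)\le x+2y$. Therefore
\begin{equation}\label{eq:e}
e(2x+y)\ge4x^2y,\qquad e(x+2y)\ge4xy^2 .
\end{equation}
By \eqref{eq:quad} and \eqref{eq:Ks}, $eL_0-E\ge\beta U+\delta U'$, where
\[
U=e-\Bigl(\frac e4+x^2\Bigr)p,\qquad U'=e-\Bigl(\frac e2-2xy\Bigr)p-\Bigl(\frac e4+y^2\Bigr)\sigma .
\]
From \eqref{eq:two}, $y\ge(y\zL+x\zU)p=(x+y)p/2$. With \eqref{eq:e}, this gives
\[
U\ge\frac{e(2x+y)-4x^2y}{2(x+y)}\ge0 .
\]
Also from \eqref{eq:two},
\[
2xp+(x-y)\sigma=2x(\zL p+\zU\sigma)-(1-2x)(y\sigma-xp)\le2x .
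\]
Consequently
\[
2yU+(x-y)U'=e(x+y)-\Bigl(\frac e4+y^2\Bigr)\bigl(2xp+(x-y)\sigma\bigr)\ge\frac{e(x+2y)-4xy^2}2\ge0 .
\]
By \eqref{eq:three}, $\beta U+\delta U'\ge\frac{\delta}{x-y}\bigl(2yU+(x-y)U'\bigr)\ge0$. So $E\le eL_0$, and \eqref{eq:L0} gives $\Lat(f)\le(1+e)\Lopt$.

Finally, $1+e=(1+\Delta)^2/(1+2\Delta)$ is increasing in $\Delta=x+y$, and
\begin{equation}\label{eq:Delta}
\Delta=\frac{k(\SU-\SL)}{(1+k\SL)(1+k\SU)}\le\frac{1-\sqrt q}{1+\sqrt q},
\end{equation}
with equality at $\kgm$. At that value, $1+e=V_2$.
\end{proof}

The designer can now choose a factor by computing homogeneous equilibria alone.

\begin{proposition}\label{prop:net}
Every $G\in\gee$ has a factor $k_G\in[1/\SU,\kgm]$ at which $H(\zL)=H(\zU)$. For any such factor, write this common value as $\Lambda\Lopt$. Then
\[
\Lambda\le\poa^*(G,\pop)\le\poa(G,\pop,k_G)\le\max\{\Lambda,V_2\}.
\]
In particular, $k_G$ is optimal for $G$ whenever $\poa^*(G,\pop)\ge V_2$.
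\end{proposition}
\begin{proof}
At $k=1/\SU$, we have $H(\zU)=\Lopt\le H(\zL)$. At $k=\kgm$ we have $x=y$, so $H_w(\zU)\ge H_w(\zL)$ for every $w$, and hence $H(\zU)\ge H(\zL)$. Continuity gives $k_G$.

By the monotonicity of $H$, the population $s\equiv\SL$ has latency at least $\Lambda\Lopt$ for every $k\le k_G$. The same holds for $s\equiv\SU$ and every $k\ge k_G$. This proves the first inequality. The last is Lemma~\ref{lem:het}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
\emph{Upper bound.}
Substituting $x=y$ gives $1+1/W(\kgm)=V_2$, so $V\ge V_2$. If $k_G=1/\SU$, then $\Lambda=1$. Otherwise \eqref{eq:dual} gives $W(k_G)(\Lambda-1)\le1$. In both cases Proposition~\ref{prop:net} gives $\poa^*(G,\pop)\le V$.

\emph{Lower bound.}
Fix $k\in(1/\SU,\kgm]$, and set
\[
w=\tfrac12+x,\qquad w'=\tfrac12-2y^2,\qquad \kappa=\frac{x^2-y^2}{y^2(1-4y^2)},\qquad b_2=w+\frac{\kappa w'^2}w .
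\]
Then $\zU\le w'<1/2<w$ and $\kappa\ge0$. Consider the network
\[
\ell_1(f_1)=wb_2f_1,\qquad \ell_2(f_2)=b_2(b_2-w)f_2+b_2,\qquad \ell_3=w+\kappa w' .
\]
We claim that $H=H_w+\kappa H_{w'}$. If $k=\kgm$, then $\kappa=0$ and links 2 and 3 merge, leaving the two-link network of $H_w$. Otherwise $0=b_1<b_2<b_3$, and in Lemma~\ref{lem:hom} we have
\[
w_2=w,\qquad \kappa_2=\frac{b_2^2}{a_1+a_2}=1,\qquad \frac1{w_3}=\frac{w+\kappa w'}{wb_2}+\frac{w-w'}{w'b_2}=\frac1{w'} .
\]
As $z\downarrow0$, all traffic moves to link 3. So $C=0$ and $b_3=H(0^+)=w+\kappa_3w'$. This gives $\kappa_3=\kappa$ and proves the claim. It follows that
\begin{align*}
H(\zL)-\Lopt&=x^2,\\
H(\zU)-\Lopt&=y^2+\kappa(y^2-4y^4)=x^2,\\
\Lopt&=\tfrac14+x+\kappa w'^2=x^2W(k).
\end{align*}
Proposition~\ref{prop:net}, with $k_G=k$, gives $\poa^*(G,\pop)\ge1+1/W(k)$. A maximizing $k$ yields $V$.

\emph{Two links.}
The choice $k=\kgm$ above yields $V_2$ with two links. Conversely, a two-link network has $H=C+\kappa_2H_w$ for a single $w$, or constant $H$. If $\Lambda>1$, then $w>1/2$, and the equation defining $k_G$ reads $\min\{w-1/2,x\}=y$. Thus
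\[
\Lambda\le1+\frac{y^2}{1/4+y}=\frac{(1+2y)^2}{1+4y}\le V_2,
\]
by $2y\le\Delta$ and \eqref{eq:Delta}. Proposition~\ref{prop:net} gives $\poa^*(G,\pop)\le V_2$.

\emph{The threshold.}
We have $k\,dx/dk=-(1/4-x^2)$ and $k\,dy/dk=1/4-y^2$. So
\[
kW'(k)=\Bigl(\frac14-x^2\Bigr)\Bigl(\frac1{x^2}+\frac{2y^2}{x^3}\Bigr)+\Bigl(\frac14-y^2\Bigr)\Bigl(\frac{2y}{x^2}-\frac1{2y^3}\Bigr).
\]
For fixed $y$, the right side decreases in $x\in(0,1/2)$. For $k\le\kgm$ we have $x\ge y$, and hence
\[
kW'(k)\le\Bigl(\frac14-y^2\Bigr)\frac{(4y-1)(2y+1)}{2y^3},
\]
with equality at $\kgm$. On this range $y$ increases to $(1-\sqrt q)/(2+2\sqrt q)$, which is at most $1/4$ exactly when $q\ge1/9$. In that case $W$ is nonincreasing, and $V=V_2$. If $q<1/9$, then $W'(\kgm)>0$, and $V>V_2$.
\end{proof}

The bound $V$ does not extend to all networks with one origin and one destination. To see this, we adapt \cite[Example~1]{BM20}. Let $k_0=2/(\SL+\SU)$ and $\gamma=1+k_0\SL$. Take the Braess network with latency $f_e/2$ on its two congestible edges, $\gamma/2$ on its two constant edges, and $0$ on its cross edge. Add a direct edge of latency $2$.

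Given $k$, put mass $r=\min\{1,\gamma/\cL\}$ of sensitivity $\SL$ on the zigzag path. Put the rest, with sensitivity $\SU$, on the direct edge. A user with multiplier $c$ sees cost $cr$ on the zigzag path, $(cr+\gamma)/2$ on each side path, and $2$ on the direct edge. We have $\cL r\le\gamma\le2$. If $r<1$, then $k>k_0$ and $\cU r\ge4-\gamma$, because $\cU/\cL$ increases with $k$. So this is a Nash flow, with latency $r^2+2(1-r)\ge1$.

An even split over the side paths has latency $3/4+q/(1+q)$. At $q=1/9$, every factor therefore has price of anarchy at least $20/17$, which exceeds $V=9/8$.

\subsection{Network-aware versus mean-aware}

\begin{theorem}\label{thm:rank}
Let $q\le10^{-3}$. There is a three-link network $G\in\gee$ such that, for every $\bar s\in[\SL,\SU]$,
\[
\poa^*(\gee,\pop(\bar s))\le\frac1{3/4+0.38\sqrt q}<\frac1{3/4+3(q/4)^{2/3}}\le\poa^*(G,\pop).
\]
\end{theorem}

For small $q$, knowing the mean thus improves on $4/3$ by at least order $q^{1/2}$. Knowing the network can improve on it by only $O(q^{2/3})$. The cutoff $10^{-3}$ has not been optimized.

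\begin{proof}
The middle inequality holds because $3\cdot4^{-2/3}q^{1/6}<0.377$.

For the last inequality, let $t=(q/4)^{1/3}$, and choose $k$ with $k\SU=1/t$ and $k\SL=4t^2$. This $k$ lies in $(1/\SU,\kgm]$, since $q\le1/16$. Using $y\le x\le1/2$,
\[
W(k)-3=\Bigl(\frac2x-4\Bigr)+\Bigl(\frac1{2y}-\frac yx\Bigr)^2
\le\frac{32t^2}{1-4t^2}+\Bigl(\frac{4t}{1-t^2}\Bigr)^2\le\frac{48t^2}{1-4t^2}.
\]
Hence
\[
\frac1V\le1-\frac1{W(k)+1}\le1-\frac{1-4t^2}{4(1+8t^2)}\le\frac34+3t^2 .
\]
Theorem~\ref{thm:net} supplies a three-link network with value $V$.

For the first inequality, we may assume $\SL<\bar s<\SU$, since otherwise $k=1/\bar s$ gives ratio $1$. Put $\eta=1-R$, and let $k\SU$ be the point of $[1,1/q]$ nearest to $0.31/\eta$. We bound both terms in Proposition~\ref{prop:mean}.

If $k\SU=1$, then $P(\rho,\cU)=1$. Otherwise $P(\rho,\cU)\le1+\eta k\SU\le1.31$, and $1/1.31>3/4+0.38\sqrt q$.

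If $k\SL=1$, then $P(R,\cL)=1$. Otherwise $k\SL\ge0.31q/\eta$, and \eqref{eq:under} gives
\[
4\Bigl(1-\frac1{P(R,\cL)}\Bigr)\le R(1-k\SL)^2\le\exp\Bigl(-\eta-\frac{0.62q}\eta\Bigr)\le\exp\bigl(-\sqrt{2.48q}\bigr).
\]
The right side is at most $1-\sqrt{2.48q}+1.24q\le1-1.52\sqrt q$. So $1/P(R,\cL)\ge3/4+0.38\sqrt q$.
\end{proof}

\section{Conclusion}

For scaled marginal-cost tolls on parallel affine networks, the size of the worst case depends on what the designer knows. Two links suffice against a designer who knows only the range and mean of the sensitivities. Against one who knows the range and the network, a third link is needed exactly when $\SU>9\SL$, and further links add nothing. We have not determined the guarantee when both the network and the mean are known, the exact network-aware guarantee on other topologies, or the best tolls outside this one-parameter family.

\begin{thebibliography}{99}
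\bibitem{RT} T. Roughgarden and \'E. Tardos, ``How bad is selfish routing?'' \emph{J. ACM}, vol.~49, no.~2, 2002.
\bibitem{R03} T. Roughgarden, ``The price of anarchy is independent of the network topology,'' \emph{J. Comput. Syst. Sci.}, vol.~67, no.~2, 2003.
\bibitem{CDR} R. Cole, Y. Dodis, and T. Roughgarden, ``Pricing network edges for heterogeneous selfish users,'' in \emph{Proc. STOC}, 2003.
\bibitem{FJM} L. Fleischer, K. Jain, and M. Mahdian, ``Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games,'' in \emph{Proc. FOCS}, 2004.
\bibitem{BM18} P. N. Brown and J. R. Marden, ``Optimal mechanisms for robust coordination in congestion games,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~8, 2018.
\bibitem{BM17} P. N. Brown and J. R. Marden, ``The robustness of marginal-cost taxes in affine congestion games,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.
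\bibitem{FBM} B. L. Ferguson, P. N. Brown, and J. R. Marden, ``Utilizing information optimally to influence distributed network routing,'' arXiv:1907.10172, 2019.
\bibitem{FBM23} B. L. Ferguson, P. N. Brown, and J. R. Marden, ``Value of information in incentive design: A case study in simple congestion networks,'' \emph{IEEE Trans. Comput. Social Syst.}, 2023.
\bibitem{FBM22} B. L. Ferguson, P. N. Brown, and J. R. Marden, ``The effectiveness of subsidies and tolls in congestion games,'' arXiv:2102.09655, 2021.
\bibitem{BM20} P. N. Brown and J. R. Marden, ``Can taxes improve congestion on all networks?'' arXiv:1911.10181, 2019.
\bibitem{MP} R. Meir and D. Parkes, ``Playing the wrong game: Bounding externalities in diverse populations of agents,'' arXiv:1411.1751.
\bibitem{CK} P.-A. Chen and D. Kempe, ``Altruism, selfishness, and spite in traffic routing,'' in \emph{Proc. ACM EC}, 2008.
\bibitem{KS} P. Kleer and G. Sch\"afer, ``Path deviations outperform approximate stability in heterogeneous congestion games,'' arXiv:1707.01278, 2017.
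\bibitem{MC} A. Mas-Colell, ``On a theorem of Schmeidler,'' \emph{J. Math. Econ.}, vol.~13, 1984.
\bibitem{CDS} R. Cominetti, V. Dose, and M. Scarsini, ``The price of anarchy in routing games as a function of the demand,'' arXiv:1907.10101, 2019.
\end{thebibliography}

\end{document}
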